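# SELECTIVE DELAY IN EQUIVARIANT DIFFUSION FOLLOWS FROM A SINGLE SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging the frozen features of a denoiser over a symmetry group can open a time window in which one block of parameters has been learned and another has not. The existing proof of this fact expands the activation in Hermite polynomials and follows the group action through every tensor power. We prove the full theorem, with all of its constants, by expanding one square. The argument uses elementary properties of Gaussian vectors and scalar linear differential equations. It needs no infinite series, tensors, or stochastic processes. It also covers compact groups, square-integrable activations, and a larger range of weights, which is sharp for a reflection.

## 1 INTRODUCTION

A diffusion model can produce good samples long before it starts to reproduce its training set (Bonnaire et al., 2025). Anonymous (2026), cited below as [ED], asks how symmetry affects such separations of time scales. Its main result, Theorem 5.1, stated formally in its Appendix C.5, treats two blocks of frozen features that are learned simultaneously. After averaging over a cyclic group, the block whose weights are moved more by the group is learned strictly later. The theorem gives both learning times, a lower bound on their separation, and a ceiling on the delay.

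The substance of this result is a comparison of two feature variances. In [ED], each variance is expanded in a series and the series are compared term by term. We compare the variances directly. After the linear part of the activation is removed, their difference is an average of squares.

**Contributions.**

1. We give a self-contained elementary proof of every assertion in the formal version of [ED, Theorem 5.1].
2. The same proof weakens the hypotheses on the group, the activation, and the weights. In the larger weight range, a group of order two already gives unbounded widening.
3. For completeness, we derive the finite-group and torus criteria of [ED] from the same timing lemma. Their original arguments are short, and here we only condense them.

**Organization.** Section 2 compares the available methods. Sections 3 and 4 fix the model, Section 5 states the results, and Section 6 tests their sharpness. Appendix A proves the main theorem, and Appendix B proves the two criteria.

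## 2 RELATED WORK

**Learning times and symmetry.** Random-feature denoisers are analyzed by George et al. (2026). Bonnaire et al. (2025) read their training times from the Gram spectrum, and Latourelle-Vigeant et al. (2026) and Urfin et al. (2026) study related kernel models. Mei et al. (2021) and Elesedy & Zaidi (2021) quantify the statistical benefit of group averaging. The two-block construction and the widening theorems are due to [ED], and we know of no other proof of them.

**Hermite expansions.** The Gaussian correlation function $K$ of an activation is called its dual activation by Daniely et al. (2016). Mehler's formula expresses it as a power series with nonnegative coefficients (Janson, 1997). The proof in [ED] combines this formula with tensor projectors, Stein's identity, and a spectral lemma (its B.1, B.2, and C.11–C.15). That proof could be shortened by discarding the tensors, since the series implies our Lemma A.1 directly. The shortened proof would still rest on completeness of the Hermite system, its orthogonality relation for correlated variables, and passage to an $L^2$ limit. Our argument needs none of these.

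**Conditioning and smoothing.** Representing correlated Gaussians as conditionally independent variables is a classical way to obtain inequalities (Tong, 1970; Šidák, 1973). Eldan (2015) writes noise stability as the second moment of a Brownian martingale, which gives monotonicity at nonnegative correlations. Closest to our argument is the standard factorization $T_r=T_{\sqrt s}T_{r/s}T_{\sqrt s}$ of the noise operator (O'Donnell, 2014). Kalai et al. (2015) also factor this operator to prove a monotonicity statement, on the discrete cube. Our square is that factorization written with random variables, so no operator theory is needed. We claim neither this device nor the scalar inequality as new. The contribution is the reduction of the whole theorem to this one computation.

## 3 PRELIMINARIES

**Notations.** Vectors and matrices are bold, and $Z\sim\mathcal N(0,1)$. An *$r$-pair* is a jointly Gaussian pair of standard normal variables with correlation $r$.

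### 3.1 DIFFUSION DENOISING

Fix $t>0$ and put $\Delta_t=1-e^{-2t}$. A clean sample $\mathbf X\in\mathbb R^d$ and independent noise $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_d)$ give the input and target of denoising score matching (Vincent, 2011):

$$\mathbf X_t=e^{-t}\mathbf X+\sqrt{\Delta_t}\,\boldsymbol\xi,\qquad \mathbf Y_t=-\boldsymbol\xi/\sqrt{\Delta_t}.$$

### 3.2 GROUP AVERAGING

Let $G\subseteq O(d)$ be a compact group with identity $e$. Write $\mathbb E_g$ for its Haar average, which is $|G|^{-1}\sum_g$ when $G$ is finite. This average is invariant under translations and inversion. Hence $\mathbf P_G=\mathbb E_g[g]$ is symmetric and satisfies $h\mathbf P_G=\mathbf P_Gh=\mathbf P_G$ for $h\in G$. It is therefore the orthogonal projector onto the space $\mathrm{Fix}(G)$ of vectors fixed by $G$.

## 4 PROBLEM SETUP

We use the models of [ED]. Frozen weights $\mathbf W\in\mathbb R^{p\times d}$ and a Borel activation $\sigma$ define

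$$\boldsymbol\phi_{\rm base}(\mathbf z)=\sigma(\mathbf W\mathbf z/\sqrt d),\qquad \boldsymbol\phi_{\rm avg}(\mathbf z)=\mathbb E_g\,\boldsymbol\phi_{\rm base}(g\mathbf z).$$

Both models $M\in\{\mathrm{base},\mathrm{avg}\}$ fit $\mathbf Y_{t,G}=\mathbf P_G\mathbf Y_t$ with the loss $\Delta_t d\,\mathbb E\|p^{-1/2}\mathbf A\boldsymbol\phi_M(\mathbf X_t)-\mathbf Y_{t,G}\|^2$. The law of $\mathbf X$ may be a population law or the empirical law of a fixed sample. We assume that the features have finite second moments and set

$$\mathbf U_M=\mathbb E[\boldsymbol\phi_M(\mathbf X_t)\boldsymbol\phi_M(\mathbf X_t)^\top],\qquad \mathbf R_M=\mathbb E[\mathbf Y_{t,G}\boldsymbol\phi_M(\mathbf X_t)^\top],\qquad \mathbf T_M=\mathbf R_M^\top\mathbf R_M.$$

## 5 MAIN RESULTS

We first define the learning times, then state the main theorem and the two general criteria.

### 5.1 DYNAMICS AND LEARNING TIMES

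With $c_t=2\Delta_td/p$, gradient flow on the loss reads

$$\dot{\mathbf A}_M=-c_t(\mathbf A_M\mathbf U_M-\sqrt p\,\mathbf R_M),\qquad \mathbf A_M(0)=\mathbf 0. \tag{1}$$

It has a limit $\mathbf A_{\star,M}$ by Lemma A.2. A *block* is an orthogonal projector $\mathbf P$ commuting with $\mathbf U_M$. It is *active* if $\mathbf R_M\mathbf P\ne\mathbf 0$, and its *contribution* is $\ell_M(\mathbf P)=\operatorname{Tr}(\mathbf P\mathbf T_M)/\operatorname{Tr}\mathbf T_M$. Given $\alpha_S,\alpha_N<1/2$, two orthogonal blocks are labeled high- and low-contribution when

$$\ell_M(\mathbf P_{S,M})\ge1-\alpha_S,\qquad \ell_M(\mathbf P_{N,M})\le\alpha_N. \tag{2}$$

For active blocks indexed by $B\in\{S,N\}$ and a threshold $\rho\in(0,1)$, define

$$E_{B,M}(\tau)=\frac{\|(\mathbf A_M(\tau)-\mathbf A_{\star,M})\mathbf P_{B,M}\|_{\rm F}^2}{\|\mathbf A_{\star,M}\mathbf P_{B,M}\|_{\rm F}^2},\qquad \tau_{B,M}=\inf\{\tau\ge0:E_{B,M}(\tau)\le\rho^2\}.$$

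In [ED], these two times are called $\tau_{\rm gen}$ and $\tau_{\rm mem}$, and $[\tau_{S,M},\tau_{N,M})$ is the *generalization regime*. It is measured by

$$A_M=\tau_{N,M}-\tau_{S,M},\qquad \bar W_M=\frac{\tau_{N,M}}{\tau_{S,M}},\qquad \Delta_B=\log\frac{\tau_{B,\rm avg}}{\tau_{B,\rm base}},\qquad \Delta_{\rm win}=\Delta_N-\Delta_S=\log\frac{\bar W_{\rm avg}}{\bar W_{\rm base}}.$$

### 5.2 THE EXACT CONSTRUCTION

**Assumptions.** Let $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_d)$, and suppose

$$\mathbb E\sigma(Z)=0,\qquad \lambda_{\rm base}:=\mathbb E[\sigma(Z)^2]<\infty,\qquad a_1:=\mathbb E[Z\sigma(Z)]\ne0.$$

Put $\kappa_\sigma=a_1^2/\lambda_{\rm base}$. Take orthonormal vectors $\mathbf u_1,\dots,\mathbf u_p\in\mathrm{Fix}(G)$. Take mutually orthogonal $G$-invariant subspaces $\mathcal M_1,\dots,\mathcal M_p$ containing no nonzero fixed vector, and unit vectors $\mathbf v_i\in\mathcal M_i$ with a common profile $c(g)=\langle\mathbf v_i,g\mathbf v_i\rangle$.

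Split the feature indices into nonempty sets $S,N$, with sizes $p_S,p_N$ and coordinate projectors $\boldsymbol\Pi_S,\boldsymbol\Pi_N$. Row $i$ of $\mathbf W$ is $\sqrt d\,\hat{\mathbf w}_i^\top$, where

$$\hat{\mathbf w}_i=\sqrt{1-\theta_i}\,\mathbf u_i+\sqrt{\theta_i}\,\mathbf v_i,\qquad \theta_i=\theta_B\ \text{ for } i\in B.$$

The projector $\mathbf P_G$ maps $\mathcal M_i$ into $\mathcal M_i\cap\mathrm{Fix}(G)=\{\mathbf 0\}$. Thus

$$\mathcal M_i\perp\mathrm{Fix}(G),\qquad \mathbb E_g\,c(g)=0. \tag{3}$$

Since $c$ is continuous and $c(e)=1$, its minimum $c_-$ lies in $[-1,0)$. Set $\theta^*=1/(1-c_-)\in[1/2,1)$. For a row with parameter $\theta$, define the retained variance $q_G(\theta)=\mathbb E[\phi_{{\rm avg},i}(\mathbf X_t)^2]/\lambda_{\rm base}$. Equation (A.4) shows that it does not depend on $i$.

**Theorem 5.1** (Exact selective delay, proof in Appendix A)**.** *Under these assumptions, let*

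$$0\le\theta_S<\theta_N<1,\qquad \theta_S+\theta_N\le2\theta^*, \tag{4}$$

*and write $q_B=q_G(\theta_B)$.*

*(a) The moment matrices are*

$$\mathbf U_{\rm base}=\lambda_{\rm base}\mathbf I_p,\qquad \mathbf U_{\rm avg}=\lambda_{\rm base}(q_S\boldsymbol\Pi_S+q_N\boldsymbol\Pi_N),$$

$$\mathbf T_{\rm base}=\mathbf T_{\rm avg}=a_1^2\big[(1-\theta_S)\boldsymbol\Pi_S+(1-\theta_N)\boldsymbol\Pi_N\big].$$

*In both models, $\mathbf P_{B,M}=\boldsymbol\Pi_B$ are active blocks. They satisfy (2) whenever*

$$\frac{p_N(1-\theta_N)}{p_S(1-\theta_S)+p_N(1-\theta_N)}\le\min\{\alpha_S,\alpha_N\}. \tag{5}$$

*(b) We have $0<q_N<q_S\le1$ and*

$$\boxed{q_S-q_N\ge\kappa_\sigma(\theta_N-\theta_S).} \tag{6}$$

*(c) For every $\rho\in(0,1)$, with $\tau_0=\log(1/\rho)/(c_t\lambda_{\rm base})$,*

$$\tau_{B,\rm base}=\tau_0,\qquad \tau_{B,\rm avg}=\tau_0/q_B,\qquad \Delta_B=-\log q_B. \tag{7}$$

*The base regime is empty, with $A_{\rm base}=0$ and $\bar W_{\rm base}=1$. The averaged regime is $[\tau_0/q_S,\tau_0/q_N)$, with $\bar W_{\rm avg}=q_S/q_N>1$ and*

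$$\Delta_{\rm win}=\log\frac{q_S}{q_N}\ge\log\Big(1+\frac{\kappa_\sigma(\theta_N-\theta_S)}{q_N}\Big)>0,$$

$$A_{\rm avg}=\tau_0\Big(\frac1{q_N}-\frac1{q_S}\Big)\ge\frac{\tau_0\kappa_\sigma(\theta_N-\theta_S)}{q_Sq_N}>0.$$

*(d) If $G$ is finite and $\theta_N\le\theta^*$, then $q_N\ge q_G(\theta^*)\ge1/|G|$. Consequently $\Delta_N\le\log(1/q_G(\theta^*))\le\log|G|$.*

*Remark 5.2 (The original statement).* The formal theorem of [ED] is the case where $G$ is finite cyclic, $\sigma$ is bounded, the $\mathcal M_i$ are copies of one nontrivial real irreducible representation, (5) holds, and $0\le\theta_S<\theta_N\le\theta^*$. Such a representation has no nonzero fixed vector, and these inequalities imply (4). All four parts therefore apply, and together they give every conclusion of that theorem.

### 5.3 FINITE GROUP CASE

**Assumptions.** Now allow any clean law and any weights. In each model, take active blocks $\mathbf P_{B,M}$ on which the eigenvalues of $\mathbf U_M$ lie in $[\underline\lambda_{B,M},\overline\lambda_{B,M}]\subset(0,\infty)$. Put

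$$s_0=\max\Big\{0,\ \log\frac{\overline\lambda_{S,\rm base}}{\underline\lambda_{S,\rm avg}},\ \log\frac{\overline\lambda_{S,\rm avg}}{\underline\lambda_{S,\rm base}}\Big\},\qquad d_0=\log\frac{\underline\lambda_{N,\rm base}}{\overline\lambda_{N,\rm avg}}.$$

**Theorem 5.3** (Spectral criterion of [ED], proof in Appendix B)**.** *For every $\rho\in(0,1)$, $|\Delta_S|\le s_0$ and $\Delta_N\ge d_0$. If $d_0>s_0$, then*

$$\boxed{\bar W_{\rm avg}/\bar W_{\rm base}\ge e^{d_0-s_0}>1.}$$

*The intervals may be obtained from symmetric comparison matrices satisfying $\|\mathbf U_M-\mathbf U_M^\star\|_{\rm op}\le\varepsilon_M$. Suppose an eigenvalue cluster of $\mathbf U_M^\star$ lies in $[a,b]$, with $a>\varepsilon_M$, and is more than $2\varepsilon_M$ away from the other eigenvalues. Then it determines a spectral block of $\mathbf U_M$ with interval $[a-\varepsilon_M,b+\varepsilon_M]$.*

*Remark 5.4.* The contribution and overlap hypotheses in [ED] serve to interpret the blocks and are not needed for these inequalities. Finiteness of $G$ is not needed either.

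### 5.4 TORUS CASE

Let $G$ be the image of a continuously differentiable orthogonal representation $\varrho$ of a torus. Let $\boldsymbol\phi^{(m)}$ average the base features over the grid with $m$ equally spaced points per circle. Define $\mathbf U^{(m)},\mathbf R^{(m)},\mathbf T^{(m)}$ from these features and the same target $\mathbf Y_{t,G}$.

**Corollary 5.5** (Torus criterion of [ED], proof in Appendix B)**.** *Let $\sigma$ be bounded and Lipschitz, and let $\mathbb E\|\mathbf X\|^2<\infty$. The three grid moments differ from $\mathbf U_{\rm avg},\mathbf R_{\rm avg},\mathbf T_{\rm avg}$ by $O(1/m)$. Take $\mathbf U^\star_{\rm avg}=\mathbf U^{(m)}$ in Theorem 5.3, with the radius in (B.1). If the four resulting blocks are active and $d_0>s_0$, then $\bar W_{\rm avg}\ge e^{d_0-s_0}\bar W_{\rm base}>\bar W_{\rm base}$ for every $\rho\in(0,1)$.*

## 6 EXAMPLES

Let $G=C_2$ act by a sign on each $\mathcal M_i$, so that $\theta^*=1/2$. The activation

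$$\sigma(z)=\sin z+\beta(\cos z-e^{-1/2})$$

is bounded and centered, with $a_1=e^{-1/2}$. An $r$-pair satisfies $\mathbb E\cos(Z\pm Z')=e^{-(1\pm r)}$, and the mixed sine–cosine terms vanish by symmetry. With (A.4), this gives

$$K(r):=\mathbb E[\sigma(Z)\sigma(Z')]=e^{-1}\big[\sinh r+\beta^2(\cosh r-1)\big],\qquad q_G(\theta)=\frac12+\frac{K(1-2\theta)}{2K(1)}.$$

In both examples below, (5) holds once $p_S/p_N$ is large enough, for any positive $\alpha_S,\alpha_N$.

**Unbounded widening.** Take $\beta=0$ and $\theta_S=0$. Every $\theta_N\in(0,1)$ satisfies (4). As $\theta_N\to1$, we have $q_N\to0$, so $\bar W_{\rm avg}/\bar W_{\rm base}=1/q_N\to\infty$. In the original range $\theta_N\le\theta^*$, this ratio is at most $2$.

**Sharpness of the range.** Suppose $\theta_S<\theta_N<1$ and $\theta_S+\theta_N>1$. Then $|1-2\theta_N|>|1-2\theta_S|$, so $q_N>q_S$ for large $\beta$. The proof of (7) does not use the constraint on $\theta_S+\theta_N$, and hence $N$ is now learned first. For this group, the constraint cannot be relaxed without restricting the activation.

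## 7 CONCLUSION

The exact selective-delay theorem follows from a covariance calculation, one nonnegative square, and a scalar differential equation. The group enters only through its orbit correlations. As in [ED], the learning times measure parameter error for frozen features. They do not by themselves describe test error or the copying of training samples.

## REFERENCES

Anonymous. Equivariant diffusion can have a relatively larger generalization regime than non-equivariant one. Submission to ICLR 2027, 2026. Cited as [ED].

R. Bhatia. *Matrix Analysis*. Springer, 1997.

T. Bonnaire, R. Urfin, G. Biroli, and M. Mézard. Why diffusion models don't memorize: The role of implicit dynamical regularization in training. In *NeurIPS*, 2025.

J. J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT Research Laboratory of Electronics, Technical Report 216, 1952.

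A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. arXiv:1602.05897, 2016.

R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 2015. arXiv:1307.2781.

B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. arXiv:2102.10333, 2021.

A. J. George, R. Veiga, and N. Macris. Denoising score matching with random features: Insights on diffusion models from precise learning curves. In *AISTATS*, 2026.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

G. Kalai, N. Keller, and E. Mossel. On the correlation of increasing families. arXiv:1511.04600, 2015.

H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.

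S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. In *COLT*, 2021.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Z. Šidák. A chain of inequalities for some types of multivariate distributions, with nine special cases. *Aplikace matematiky*, 18(2):110–118, 1973.

Y. L. Tong. Some probability inequalities of multivariate normal and multivariate $t$. *Journal of the American Statistical Association*, 65, 1970.

R. Urfin, T. Bonnaire, G. Biroli, and M. Mézard. First learn, then memorize: The spectral bias of diffusion models. arXiv:2609.35377, 2026.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7):1661–1674, 2011.

## A PROOF OF THE MAIN THEOREM

Lemma A.1 compares variances, and Lemma A.2 converts variances into times. Section A.3 applies both to the construction.

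### A.1 ONE SQUARE

Let $K(r)=\mathbb E[\sigma(Z)\sigma(Z')]$ for an $r$-pair $(Z,Z')$. Thus $K(0)=0$ and $K(1)=\lambda_{\rm base}$. If $L$ is centered and jointly Gaussian with $Z$, then $L-\mathbb E[LZ]Z$ is uncorrelated with $Z$, hence independent of it. This gives the classical regression identity (Bussgang, 1952)

$$\mathbb E[L\sigma(Z)]=a_1\mathbb E[LZ]. \tag{A.1}$$

**Lemma A.1** (Correlation gap)**.** *If $|r|\le s\le1$, then $K(s)-K(r)\ge a_1^2(s-r)$.*

*Proof.* Put $\eta(z)=\sigma(z)-a_1z$. By (A.1), every $x$-pair satisfies $\mathbb E[\eta(Z)\eta(Z')]=K(x)-a_1^2x$.

Since $|r|\le s$, there is a centered Gaussian pair $(V,V')$ with both variances $s$ and covariance $r$. Let $f(v)=\mathbb E\,\eta(v+\sqrt{1-s}\,Z)$. By Jensen's inequality, $\mathbb E[f(V)^2]\le\mathbb E[\eta(Z)^2]<\infty$.

Adding independent $\mathcal N(0,1-s)$ noises to the two coordinates turns $(V,V')$ into an $r$-pair. It turns each of $(V,V)$ and $(V',V')$ into an $s$-pair. Integrating out the noises gives

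$$\mathbb E[f(V)f(V')]=K(r)-a_1^2r,\qquad \mathbb E[f(V)^2]=\mathbb E[f(V')^2]=K(s)-a_1^2s.$$

Therefore

$$K(s)-K(r)-a_1^2(s-r)=\tfrac12\,\mathbb E\big[(f(V)-f(V'))^2\big]\ge0. \qquad\square$$

### A.2 CROSSING TIMES

The following is the standard solution of linear gradient flow, also used in [ED, Appendix D]. We omit the model index.

**Lemma A.2** (Block learning time)**.** *The flow (1) converges. If the eigenvalues of $\mathbf U$ on an active block $\mathbf P$ lie in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, then its learning time is $\log(1/\rho)/(c_t\lambda)$ for some $\lambda\in[\underline\lambda,\overline\lambda]$.*

*Proof.* Choose a common orthonormal eigenbasis $(\mathbf b_j)$ of $\mathbf U$ and $\mathbf P$, with $\mathbf U\mathbf b_j=\lambda_j\mathbf b_j$. If $\lambda_j=0$, then $\mathbf b_j^\top\boldsymbol\phi(\mathbf X_t)=0$ almost surely, so $\mathbf R\mathbf b_j=\mathbf 0$ and $\mathbf A(\tau)\mathbf b_j=\mathbf 0$. Otherwise (1) gives

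$$\mathbf A(\tau)\mathbf b_j=\sqrt p\,\lambda_j^{-1}(1-e^{-c_t\lambda_j\tau})\,\mathbf R\mathbf b_j.$$

So the flow converges. The relative error is a weighted average of $e^{-2c_t\lambda_j\tau}$ over the block, with weights proportional to $\|\mathbf R\mathbf b_j\|^2/\lambda_j^2$. These are not all zero, by activity. The error thus lies between $e^{-2c_t\overline\lambda\tau}$ and $e^{-2c_t\underline\lambda\tau}$, and its crossing time lies between theirs. $\square$

### A.3 PROOF OF THEOREM 5.1

*(a) Moments.* Here $\mathbf X_t\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $\mathbb E[\mathbf Y_{t,G}\mathbf X_t^\top]=-\mathbf P_G$. Put

$$Z_{i,g}=\langle\hat{\mathbf w}_i,g\mathbf X_t\rangle,\qquad \gamma_g(\theta)=1-\theta(1-c(g)).$$

The $Z_{i,g}$ are standard normal and jointly Gaussian with $\mathbf Y_{t,G}$. By (3) and the orthogonality assumptions,

$$\mathbb E[Z_{i,g}Z_{j,h}]=\langle\hat{\mathbf w}_i,gh^{-1}\hat{\mathbf w}_j\rangle=\delta_{ij}\,\gamma_{gh^{-1}}(\theta_i), \tag{A.2}$$

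$$\mathbb E[\mathbf Y_{t,G}Z_{i,g}]=-\mathbf P_Gg^{-1}\hat{\mathbf w}_i=-\sqrt{1-\theta_i}\,\mathbf u_i. \tag{A.3}$$

Feature $i$ is $\sigma(Z_{i,e})$ in the base model and $\mathbb E_g\sigma(Z_{i,g})$ in the averaged model. Square integrability of $\sigma$ lets us exchange group and Gaussian averages. Since $K(0)=0$, (A.2) shows that both Gram matrices are diagonal. The base diagonal entries are $K(1)=\lambda_{\rm base}$. The averaged entries are $\mathbb E_g\mathbb E_hK(\gamma_{gh^{-1}}(\theta_i))$, so translation invariance gives

$$\lambda_{\rm base}\,q_G(\theta)=\mathbb E_gK(\gamma_g(\theta)). \tag{A.4}$$

By (A.1) and (A.3), column $i$ of $\mathbf R_M$ is $-a_1\sqrt{1-\theta_i}\,\mathbf u_i$ in both models. These columns are orthogonal and nonzero. This proves the formula for $\mathbf T_M$ and the activity of both blocks. Taking traces shows that $\ell_M(\boldsymbol\Pi_N)=1-\ell_M(\boldsymbol\Pi_S)$ is the left side of (5).

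*(b) Variance gap.* Fix $g$, and put $s=\gamma_g(\theta_S)\le1$ and $r=\gamma_g(\theta_N)$. Since $0\le1-c(g)\le1/\theta^*$, condition (4) gives

$$s-r=(\theta_N-\theta_S)(1-c(g))\ge0,\qquad s+r=2-(\theta_S+\theta_N)(1-c(g))\ge0.$$

Thus $|r|\le s\le1$. Apply Lemma A.1 and average over $g$, using (A.4) and (3):

$$\lambda_{\rm base}(q_S-q_N)\ge a_1^2(\theta_N-\theta_S)\,\mathbb E_g[1-c(g)]=a_1^2(\theta_N-\theta_S).$$

This is (6). The lemma also gives $K(s)\le K(1)$, so $q_S\le1$. Each $q_B$ is positive, because a feature that vanishes almost surely would give a zero column of $\mathbf R_{\rm avg}$.

*(c) Times.* On block $B$, the base Gram matrix has the single eigenvalue $\lambda_{\rm base}$, and the averaged one has the single eigenvalue $\lambda_{\rm base}q_B$. Lemma A.2 gives (7). The remaining identities are ratios and differences of these times, and the two lower bounds follow by substituting (6).

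*(d) Ceiling.* If $\theta_N\le\theta^*$, then $0\le\gamma_g(\theta^*)\le\gamma_g(\theta_N)\le1$ for every $g$. Lemma A.1 gives

$$0=K(0)\le K(\gamma_g(\theta^*))\le K(\gamma_g(\theta_N)).$$

Hence $q_N\ge q_G(\theta^*)$. At $\theta^*$, every term of (A.4) is nonnegative and the identity contributes $\lambda_{\rm base}/|G|$. So $q_G(\theta^*)\ge1/|G|$, and the bounds on $\Delta_N=-\log q_N$ follow. $\square$

## B PROOFS OF THE GENERAL CRITERIA

*Proof of Theorem 5.3.* By Lemma A.2, $\Delta_B=\log(\lambda_{B,\rm base}/\lambda_{B,\rm avg})$ for some $\lambda_{B,M}\in[\underline\lambda_{B,M},\overline\lambda_{B,M}]$. Inserting the endpoints gives $|\Delta_S|\le s_0$ and $\Delta_N\ge d_0$. Hence $\Delta_{\rm win}\ge d_0-s_0$.

For comparison matrices we use Weyl's inequality (Bhatia, 1997): the $j$th largest eigenvalues of two symmetric matrices differ by at most the operator norm of their difference. The eigenvalues of $\mathbf U_M$ with the indices of the cluster therefore lie in $[a-\varepsilon_M,b+\varepsilon_M]$. The gap condition keeps them distinct from all the others, so they define a spectral block. $\square$

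The formal version [ED, Theorem D.9] also treats the error $\operatorname{Tr}(\mathbf Pe^{-2c_t\mathbf U\tau})/\operatorname{rank}\mathbf P$. This is the average in Lemma A.2 with equal weights. The same bounds thus hold for it, with $\mathbf P\ne\mathbf 0$ in place of activity.

*Proof of Corollary 5.5.* Let $|\sigma|\le B_\sigma$, let $L_\sigma$ be the Lipschitz constant of $\sigma$, and put $L_\varrho=\sum_j\sup\|\partial_j\varrho\|_{\rm op}$. Rounding a uniform point of the torus to the nearest grid point yields a uniform grid point and moves each angle by at most $\pi/m$. Hence

$$\|\boldsymbol\phi^{(m)}(\mathbf z)-\boldsymbol\phi_{\rm avg}(\mathbf z)\|\le\delta_m\|\mathbf z\|,\qquad \delta_m=\frac{\pi L_\sigma L_\varrho\|\mathbf W\|_{\rm F}}{m\sqrt d}.$$

Both feature vectors have norm at most $B_\sigma\sqrt p$. It follows that

$$\|\mathbf U^{(m)}-\mathbf U_{\rm avg}\|_{\rm op}\le\varepsilon_{\rm avg}:=2B_\sigma\sqrt p\,\delta_m\,\mathbb E\|\mathbf X_t\|, \tag{B.1}$$

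and that $\|\mathbf R^{(m)}-\mathbf R_{\rm avg}\|_{\rm F}\le\delta_m\mathbb E[\|\mathbf Y_{t,G}\|\,\|\mathbf X_t\|]$. Since $\mathbf T=\mathbf R^\top\mathbf R$, its error is $O(1/m)$ as well. Theorem 5.3 now gives the widening bound. $\square$
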